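Claude

*Autonomous unpublished manuscript*

METHODOLOGY ARTICLE

# A Short Proof of the Weak State Path Bound for Hidden Markov Models

## Abstract

**Background:** Sampling for Hidden Markov Models (HMM) can be accelerated by grouping observations into blocks and discarding the *weak state paths*, those which change state inside a block. Mahmud and Schliep bounded the resulting error for one block in a Gaussian HMM with a common variance and symmetric transitions. Their bound applies when one state has a nearest mean for every observation in the block and has positive predictive probability. Their proof partitions the state paths twice and counts the classes.

**Results:** We prove the bound under the same assumptions by a one-line recurrence, which uses only the row and column sums of one matrix. For $N\ge2$ states and a block of length $n$, the exponent $2n/N$ in the original bound improves to $n$.

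**Conclusions:** No classification or counting of state paths is needed. The argument applies unchanged to doubly stochastic transition matrices in which the nearest state has positive self-transition probability.

## Background

Copy number data resemble a piecewise constant signal with added noise, so neighboring observations usually share a hidden state. Mahmud and Schliep [1] used this to speed up forward-backward Gibbs sampling, by compressing the data into blocks and allowing one state per block. Wiedenhoeft, Brugel and Schliep [2] later formed such blocks with Haar wavelets. The theoretical result of [1], its Lemma 1, bounds the likelihood that this restriction discards in a block.

The only proof we know is the one in [1]. It sorts the paths by their most frequent state, and then by their number of state changes. It finds the class sizes by symmetry, estimates two kinds of classes by separate combinatorial arguments, and evaluates two binomial sums.

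We keep two elementary steps from [1]: the estimate for a ratio of Gaussian densities, and the comparison with a single constant path. For the rest we write the likelihood as a matrix product, as in the forward algorithm [3], and share each emission weight between its two neighboring factors. This sharing is the usual transfer matrix device of statistical mechanics [4].

It then remains to bound a power of a nonnegative matrix. The closest result here is that the sum of the entries of $M^k$, for symmetric nonnegative $M$, is at most the sum of the $k$-th powers of the row sums. This is due to Hoffman [5]; see Fiol and Garriga [6] for walks in graphs. Used directly, it loses a factor that is needed when $N=2$. We prove the weighted variant we need from scratch, and the proof relies on none of the cited results.

In this article we

- prove Lemma 1 of [1] in full, with a smaller exponential factor when $N\ge 3$,
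- observe that the transition matrix need only be doubly stochastic, with positive self-transition probability at the nearest state, and
- obtain a refinement for blocks in which that state is likely in advance.

## Methods

### HMM

The model has states $S=\{s_1,\dots,s_N\}$ with $N\ge2$, and transition matrix $A=(a_{yz})$. State $s_y$ emits with the Gaussian density $f_y$ of mean $\mu_y$ and variance $\sigma^2>0$, where $\mu_1\le\dots\le\mu_N$. We set $\mu_0=-\infty$, $\mu_{N+1}=\infty$ and $d=\min_{y\ne z}|\mu_y-\mu_z|$. Following [1], the HMM is called *symmetric* if, for some $0<t\le1$,

$$a_{yy}=t,\qquad a_{yz}=\frac{1-t}{N-1}\quad(y\neq z).$$

### Weak state paths

Fix a block $o'=o_i,\dots,o_{i+n-1}$ with $n\ge1$, and let $o'_{\min}$ and $o'_{\max}$ be its extreme values. Let $O^{i-1}$ denote the earlier observations and $p_y=P(q_i=s_y\mid O^{i-1})$ the predictive probabilities. The likelihood of all paths, relative to that of the constant paths, is

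$$R=\frac{\sum_{(q_i,\dots,q_{i+n-1})\in S^n}P(q_i,\dots,q_{i+n-1},o'\mid O^{i-1})}{\sum_{s\in S}P(q_i=\dots=q_{i+n-1}=s,\,o'\mid O^{i-1})}.$$

Thus $\epsilon=R-1$ is the relative contribution of the weak state paths.

**Lemma 1.** *In a symmetric Gaussian HMM, suppose that a state $s_x$ satisfies $p_y/p_x\le\alpha$ for all $y$, with $p_x>0$, and*

$$\tau=\min\Big(o'_{\min}-\frac{\mu_{x-1}+\mu_x}{2},\ \frac{\mu_x+\mu_{x+1}}{2}-o'_{\max}\Big)\ge0 .$$

*Put $r=\frac{1-t}{t}$ and $c=e^{-d\tau/(2\sigma^2)}$. Then*

$$R\le\alpha\Big((1+rc)^{n-1}+(N-1)\,c^{\,n}(1+r)^{n-1}\Big).\tag{1}$$

*In particular the bound of Mahmud and Schliep holds:*

$$R\le\alpha\Big((1+rc)^{n-1}+(N-1)\,c^{\,2n/N}(1+r)^{n-1}\Big).\tag{2}$$

*Proof.* See Appendix.

**Remark 1** The proof uses three facts about $A$: its rows sum to one, its columns sum to one, and $a_{xx}=t>0$. Lemma 1 therefore holds for every transition matrix with these properties.

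**Remark 2** Mahmud and Schliep point out that their bound gains nothing when $p_x$ is close to one. Under the assumptions of Lemma 1, if also $cp_y\le p_x$ for all $y\ne x$, the same argument gives

$$R\le(1+rc)^{n-1}+\frac{1-p_x}{p_x}\,c^{\,n}(1+r)^{n-1}.\tag{3}$$

The note at the end of the Appendix gives the details.

## Results

Bounds (1) and (2) coincide for $N=2$. For larger $N$, the second term is multiplied by $c^{\,n(1-2/N)}\le 1$. Since $1+r=1/t$, this term decays with $n$ in (1) whenever $c<t$, while in (2) it decays only if $c<t^{N/2}$.

As an illustration, take the values $t=0.9$, $d=1$, $\sigma^2=0.1$, $\tau=0.25$ and $\alpha=1$ from [1]. With four states and a block of length four, (2) gives $\epsilon\le0.44$ and (1) gives $\epsilon\le0.13$.

## Discussion

### Path counting vs. recurrence

In [1] the two terms of the bound come from two families of paths. Here they come from two row sums. The first, $1+rc$, controls the growth of every entry of a vector under repeated multiplication by a matrix. The second, $c(1+r)$, controls the growth of the amount by which the sum of the entries exceeds that entrywise bound.

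The recurrence also avoids the question of ties between most frequent states. As defined in [1], the classes omit a path such as $(s_1,s_2,s_2,s_3,s_3)$, whose first state is not among the tied ones. A symmetric tie-breaking rule would repair this, but none is needed here.

### Scope

Like the original, Lemma 1 concerns one block and fixed model parameters. It makes no statement about the stationary distribution of the approximate sampler.

## Conclusions

The weak state path bound for symmetric Gaussian HMMs follows from one density estimate and one linear recurrence. The recurrence also replaces the exponent $2n/N$ by $n$, and it needs only the properties of the transition matrix listed in Remark 1.

## Appendix

**Lemma 1.** *In a symmetric Gaussian HMM with $p_x>0$, $p_y/p_x\le\alpha$ for all $y$, and $\tau\ge0$, the ratio $R$ satisfies (1) and (2).*

*Proof.* Note that $0<c\le1$. Define a vector $w$ and a nonnegative matrix $M$ by

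$$w_x=1,\qquad w_y=c\quad(y\ne x),\qquad M_{yz}=\frac{w_y\,a_{yz}\,w_z}{t}.$$

Let $o$ be an observation in the block. The numbers $\mu_x-\mu_y$ and $o-\frac{\mu_x+\mu_y}{2}$ are at least $d$ and $\tau$, respectively, if $y<x$. They are at most $-d$ and $-\tau$ if $y>x$. Hence, for every $y$,

$$\frac{f_y(o)}{f_x(o)}=\exp\Big(-\frac{\mu_x-\mu_y}{\sigma^2}\Big(o-\frac{\mu_x+\mu_y}{2}\Big)\Big)\le w_y^2 .$$

The denominator of $R$ is at least its term for $s_x$, which is $p_x\,t^{n-1}\prod_{l=i}^{i+n-1}f_x(o_l)$. Dividing each term of the numerator by this gives

$$R\le\sum_{y_1,\dots,y_n}\frac{p_{y_1}}{p_x}\prod_{l=1}^{n}w_{y_l}^2\prod_{l=1}^{n-1}\frac{a_{y_ly_{l+1}}}{t}\ \le\ \alpha\,w^{\top}M^{n-1}w\ \le\ \alpha Z_{n-1},\tag{4}$$

where $Z_k$ denotes the sum of the entries of $M^kw$.

The rows and columns of $A$ sum to one. So row $x$ and column $x$ of $M$ each sum to

$$\beta=\frac{t+(1-t)c}{t}=1+rc,$$

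and every other row and column sums to at most

$$\gamma=\frac ct=c(1+r).$$

We have $\beta-\gamma=1-c\ge0$. All row sums are therefore at most $\beta$, and since the entries of $w$ are at most one, the entries of $v=M^kw$ are at most $\beta^k$. Adding up the entries of $Mv$ column by column gives

$$Z_{k+1}\le\beta v_x+\gamma(Z_k-v_x)\le\gamma Z_k+(\beta-\gamma)\beta^k,$$

that is,

$$Z_{k+1}-\beta^{k+1}\le\gamma\,(Z_k-\beta^k).\tag{5}$$

As $Z_0-1=(N-1)c$, it follows that $Z_{n-1}\le\beta^{n-1}+(N-1)c\,\gamma^{n-1}$. With (4) this is (1). Finally, $c^n\le c^{2n/N}$ because $N\ge2$, which gives (2). ∎

Note: To obtain (3), put $u_y=w_yp_y/p_x$. The sum over paths in (4) equals $u^{\top}M^{n-1}w$, which is at most the sum of the entries of $(M^{\top})^{n-1}u$. The matrix $M^\top$ obeys the same row and column bounds as $M$, and the entries of $u$ lie in $[0,1]$ by the assumption of Remark 2. So (5) holds with $M^\top$ and $u$ in place of $M$ and $w$. It now starts from $Z_0-1=c(1-p_x)/p_x$, and (3) follows.

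## References

1. Mahmud MP, Schliep A: **Fast MCMC Sampling for Hidden Markov Models to Determine Copy Number Variations.** *BMC Bioinformatics* 2011, **12**:428.
2. Wiedenhoeft J, Brugel E, Schliep A: **Fast Bayesian Inference of Copy Number Variants using Hidden Markov Models with Wavelet Compression.** *bioRxiv* 2015, doi:10.1101/023705.
3. Rabiner L: **A tutorial on hidden Markov models and selected applications in speech recognition.** *Proceedings of the IEEE* 1989, **77**(2):257-286.
4. Kramers HA, Wannier GH: **Statistics of the two-dimensional ferromagnet. Part I.** *Physical Review* 1941, **60**:252-262.
5. Hoffman AJ: **Three observations on nonnegative matrices.** *Journal of Research of the National Bureau of Standards* 1967, **71B**:39-41.
6. Fiol MA, Garriga E: **Number of walks and degree powers in a graph.** *Discrete Mathematics* 2009, **309**:2613-2614. arXiv:1206.0860.
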